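# Uniform Inputs in Synchronous Binary CDMA with Symmetric Noise: The Conjectured Upper Bound Is True and the Conjecture Is False

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alishahi, Marvasti, Aref and Pad conjectured that equally likely bits achieve the sum capacity of a binary Code Division Multiple Access (CDMA) channel for every $\pm1$ signature matrix and every symmetric i.i.d. noise. From this they derived a conjectured upper bound on the sum capacity. We settle both statements. The upper bound is true: for any number of users and any symmetric noise, the information carried by the noisy sum of independent signs is maximized by fair signs. This extends the Shepp–Olkin–Mateev theorem to noisy observations and gives the capacity region of the binary adder channel with symmetric noise. The conjecture itself is false. It fails without noise and for every noise density whose Fisher information exceeds an absolute constant, including weak Gaussian noise and uniform noise of any width. However, for every matrix and every additive noise, uniform inputs achieve at least the fraction $(e\ln 2)/2\approx 94.2\%$ of the whole capacity region. This constant is optimal if asymmetric noise is allowed.

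## 1. Introduction

The capacity region of a Multiple Access Channel (MAC) was characterized by Ahlswede [2] and Liao [3] through an optimization over product input distributions. This optimization is not convex, so symmetry of the channel does not imply symmetry of the best inputs. For binary CDMA one nevertheless works with equally likely bits. In this paper we examine when this is justified and how much it can cost. We first recall the earlier work.

For power-constrained real inputs in Gaussian noise, Gaussian inputs are optimal, and Rupf and Massey [4] identified the best signatures. For uniform binary inputs and random signatures, Tanaka [5] computed the large-system mutual information by the replica method. Korada and Macris [6] observed that uniform inputs maximize the mutual information after it is averaged over the signatures. They conjectured that this remains true without averaging.

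Alishahi, Marvasti, Aref and Pad [1, Section 4] stated the conjecture for every $\pm1$ matrix and every symmetric i.i.d. noise. Their upper bounds for noisy channels all depend on it, so the tightness of their lower bounds was established only conditionally. The conjecture was also adopted in later work on signature design [7].

Without noise, the upper bound of [1] is that of Chang and Weldon [8]. It follows from the theorem of Shepp and Olkin [9] and Mateev [10] that fair bits maximize the entropy of a sum of independent bits. Hillion and Johnson proved that this entropy is concave in the biases [11] and established a related monotonicity property [12]. Recent extensions treat Rényi entropies [13] and ternary summands [14]. All these results concern the noiseless sum, and concavity does not survive the addition of noise. For instance, if the noise is uniform on a long run of multiples of 4, then $X_1+X_2+N$ reveals essentially only the product $X_1X_2$, whose entropy is not concave in the two biases.

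For a single user, Majani and Rumsey [15] showed that the uniform input achieves at least $94.2\%$ of the capacity of every binary-input channel; see also Shulman and Feder [16].

We prove three theorems.

- For one chip and any symmetric noise, uniform inputs are the unique maximizer (Theorem 1). Hence the conjectured upper bound of [1] holds for every spreading gain.
- For any matrix and any additive noise, the Majani–Rumsey constant applies to the whole capacity region, whatever the number of users (Theorem 2).
- There are $\pm1$ matrices for which uniform inputs are not optimal, both without noise and for every noise of sufficiently large Fisher information (Theorem 3).

Section 2 contains the preliminaries. Sections 3, 4 and 5 treat the three theorems in this order, and Section 6 lists what remains open. Two longer computations are placed in the appendices.

## 2. Preliminaries

### 2.1. The CDMA channel and its capacity region

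Logarithms are natural. The channel with $n$ users and spreading gain $m$ is

$$Y=\frac1{\sqrt m}AX+N,\qquad A\in\{\pm1\}^{m\times n},$$

where $X_1,\dots,X_n\in\{\pm1\}$ and $N$ are independent. Unless stated otherwise, the entries of $N$ are i.i.d. with law $f$. The noise is *symmetric* if $N_1$ and $-N_1$ have the same law.

We call $\mu_i=\mathbb EX_i$ the *bias* of user $i$ and write $I(\boldsymbol\mu)=I(X;Y)$. This function is continuous on $[-1,1]^n$ and smooth in the interior. The sum capacities are

$$C(A,f)=\max_{\boldsymbol\mu}I(\boldsymbol\mu),\qquad C(m,n,f)=\max_AC(A,f).$$

The conjecture of [1] says that $C(A,f)=I(\mathbf 0)$ for all $A$ and all symmetric densities $f$.

Let $\mathcal R(\boldsymbol\mu)$ be the set of nonnegative rate vectors satisfying $\sum_{i\in J}r_i\le I(X_J;Y|X_{J^c})$ for all sets of users $J$. The capacity region $\mathcal R$ is the closed convex hull of the union of these sets [2], [3].

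Known users can be subtracted from the output. Hence $I(X_J;Y|X_{J^c})$ is the mutual information of the channel containing only the users in $J$, and it does not depend on the other biases.

### 2.2. The channel seen by one user

This subsection holds for any real matrix with nonzero columns and any additive noise independent of $X$.

Fix a user $i$ with bias $\mu\in(-1,1)$, and put $p=(1+\mu)/2$, $q=1-p$. Let $u^\pm$ be the densities of $Y$ given $X_i=\pm1$ with respect to a dominating measure, and let $u=pu^++qu^-$. The two conditional laws are distinct translates of one another, so $I(X_i;Y)>0$. With $D_\pm=D(u^\pm\|u)$ we have $I(X_i;Y)=pD_++qD_-$.

By the chain rule, $I(\boldsymbol\mu)-I(X_i;Y)$ does not depend on $\mu_i$. Therefore

$$\partial_iI=\tfrac12(D_+-D_-)=\int\Phi_\mu(u^+,u^-),\tag{1}$$

where

$$\Phi_\mu(a,b)=\frac12\Big(a\log\frac a{pa+qb}-b\log\frac b{pa+qb}-a+b\Big).$$

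The function $\Phi_\mu$ is homogeneous of degree one. If $a=g(1+\xi)$ and $b=g(1-\xi)$, then

$$\Phi_\mu(a,b)=-g\,\xi\,\big[\chi(\xi)+\log(1+\mu\xi)\big],\qquad \chi(\xi)=\sum_{j\ge1}\frac{\xi^{2j}}{2j(2j+1)}.\tag{2}$$

Note that $\chi(1)=1-\log2<0.307$. Writing $u^\pm=g(1\pm\xi)$, Pinsker's inequality applied to the posterior of $X_i$ gives

$$I(X_i;Y)\ge\frac12\int g\,\xi^2\qquad\text{when }\mu=0.\tag{3}$$

Define

$$\omega(t)=-\frac{1-t}2\log\frac{1-t}2,\qquad \mu_*=1-\frac2e<0.2643 .$$

The function $\omega$ increases on $[0,\mu_*]$ and decreases afterwards. The next lemma is a differential form of the single-user results of [15], [16].

**Lemma 1:** If $0\le\mu_i<1$, then

$$\partial_iI\le\frac{\omega'(\mu_i)}{\omega(\mu_i)}\,I(X_i;Y).\tag{4}$$

If $-1<\mu_i\le0$, the same holds with $-\partial_iI$ and $|\mu_i|$. At every maximizer of $I$ we have $|\mu_i|\le\mu_*$ and $\partial_iI=0$ for all $i$.

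**Proof:** Let $\eta(x)=x\log x-x+1$, so that $D_\pm=\int u\,\eta(u^\pm/u)$. We can write $u^+/u=1-qt$ and $u^-/u=1+pt$ with $-1/p\le t\le1/q$.

The ratio $\eta(1+x)/x^2=\int_0^1\frac{1-s}{1+sx}\,ds$ decreases in $x$. Hence $\eta(1-qt)/\eta(1+pt)$ is largest at $t=1/q$, where it equals $q/(-\log q-p)$. Thus $(-\log q-p)D_+\le qD_-$, which is a rearrangement of (4). Negative biases are handled by exchanging the two input symbols.

Finally, $I(X_i;Y)$ vanishes at $\mu_i=\pm1$ and is positive in between. So a maximizer is an interior point, and (4) excludes $|\mu_i|>\mu_*$. ∎

## 3. The Upper Bound for the Sum Channel Capacity

### 3.1. The noisy adder channel

**Theorem 1:** Let $N$ be any symmetric real random variable, and let $X_1,\dots,X_n\in\{\pm1\}$ be independent of each other and of $N$. Then

$$I(X_1,\dots,X_n;\;X_1+\dots+X_n+N)$$

is maximized if and only if all $X_i$ are uniform.

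No density, moment or unimodality assumption is needed. Before the proof we give the consequences. Let $S_k$ denote a sum of $k$ independent uniform signs.

**Corollary 1 (The conjectured upper bound):** For all $m,n$ and every symmetric noise law $f$,

$$C(m,n,f)\le\min\Big\{n\log2,\;m\,I\Big(S_n;\frac{S_n}{\sqrt m}+N_1\Big)\Big\}.$$

If $f$ is a density with finite differential entropy, the second term is $m(h(\tilde f)-h(f))$, where $\tilde f$ is the density of $S_n/\sqrt m+N_1$. This is the bound (7) of [1].

**Proof:** The chips are independent given $X$, so $I(X;Y)\le\sum_jI(X;Y_j)$. For fixed $j$, the variables $A_{ji}X_i$ are independent signs. Apply Theorem 1 to them with the noise $\sqrt m\,N_j$. ∎

**Corollary 2 (Capacity region):** For symmetric $N$, the capacity region of the channel $Y=X_1+\dots+X_n+N$ consists of the nonnegative rates with

$$\sum_{i\in J}r_i\le I(S_{|J|};S_{|J|}+N)\qquad\text{for all }J.$$

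**Proof:** By Theorem 1, uniform inputs maximize all the constraints simultaneously. ∎

**Example 1 (Gaussian noise):** Suppose that any two signatures are either orthogonal or equal up to sign. After a rotation, the channel splits into independent adder channels with Gaussian noise. Uniform inputs therefore achieve its whole capacity region at every noise level. This covers all $\pm1$ matrices with $m\le2$.

### 3.2. Proof of Theorem 1

The idea is to pair the output $y$ with $-y$ in the integral (1). We need one elementary inequality and one correlation inequality.

**Lemma 2:** Let $0<\mu\le\mu_*$, $\kappa=p/q$ and $\Phi=\Phi_\mu$. For $a,b\ge0$:

(a) On the region $a\ge b$, the function $\Phi$ is nonpositive, nonincreasing in $a$ and nondecreasing in $b$.

(b) If $a\ne b$ and $\Phi(a,b)\ge0$, then $b\ge\kappa^4a$.

(c) If $a+b>0$, then $\Phi(a,b)+\Phi(b/\kappa^2,\kappa^2a)<0$.

**Proof:** (a) The sign follows from (2). With $u=pa+qb$ we have $a\ge u\ge b$ and $p\ge q$. Hence

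$$2\partial_a\Phi=\log\frac au-\frac pq\Big(\frac au-1\Big)\le0,\qquad 2\partial_b\Phi=-\log\frac bu-\frac qp\Big(1-\frac bu\Big)\ge0.\tag{5}$$

(b) By (2) we must have $\xi=-r<0$ and $\chi(r)\ge-\log(1-\mu r)\ge\mu r$. Since $2j(2j+1)\ge6(2j-1)$ for every integer $j\ge1$, we also have $\chi(r)\le\frac r6\operatorname{artanh}r$. Thus $\operatorname{artanh}r\ge6\mu\ge4\operatorname{artanh}\mu$, which is the claim.

(c) By homogeneity, take $a=\frac{1+t}{2\kappa}$ and $b=\kappa\frac{1-t}2$ with $|t|\le1$. Let $d(t\|v)$ be the divergence between signs of means $t$ and $v$. Direct substitution shows that twice the sum in (c) equals

$$\Big[\kappa^{-1}d(t\|-\mu t)-\kappa\,d(t\|\mu t)\Big]+\Big[\kappa-\kappa^{-1}-(\kappa+\kappa^{-1})\log\kappa\Big].$$

The second bracket is negative because $\tanh x<x$ for $x=\log\kappa>0$. For the first, Taylor's formula gives

$$d(t\|v)=(t-v)^2\int_0^1\frac{(1-s)\,ds}{1-(st+(1-s)v)^2}.$$

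The integral is no larger for $v=-\mu t$ than for $v=\mu t$. The prefactors are in the ratio $\kappa^2$. Hence $d(t\|-\mu t)\le\kappa^2d(t\|\mu t)$, and the first bracket is nonpositive. ∎

**Lemma 3:** Let $L\ge0$ be a nonzero function on $\{\pm1\}^r$ that depends only on $\sum_jx_j$. Define

$$Z(\theta)=\sum_xL(x)e^{\theta\cdot x},\qquad M_j(\theta)=\frac1{Z(\theta)}\sum_xx_jL(x)e^{\theta\cdot x}.$$

Suppose $\theta_1>0$ and $0\le\theta_j\le\theta_1$ for all $j$. Then $M_1(-\theta)\le M_1(\theta)$. If $M_1(\theta)\le0$, then also $Z(-\theta)\ge Z(\theta)$.

**Proof:** Exchanging $x_1$ and $x_j$ shows that $M_j(\theta)\le M_1(\theta)$. If $M_1(\theta)\le0$, Jensen's inequality gives

$$Z(-\theta)/Z(\theta)\ge\exp\Big(-2\sum_j\theta_jM_j(\theta)\Big)\ge1.$$

For the first claim we duplicate the variables, as in Ginibre's proof of the Griffiths inequalities [17]:

$$Z(\theta)Z(-\theta)\big[M_1(\theta)-M_1(-\theta)\big]=\sum_{x,x'}L(x)L(x')e^{\theta\cdot(x-x')}(x_1-x_1').$$

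Fix the set $B\ni1$ on which $x$ and $x'$ differ, and fix their common values outside $B$. Put $z=x_B$. The weight $W(z)=L(x)L(x')$ is even and invariant under permutations. The corresponding part of the sum is $2G_1$, where

$$G_j=\sum_zz_jW(z)e^{2\theta_B\cdot z}.$$

The exchange argument gives $G_j\le G_1$ for $j\in B$. Since $W$ is even,

$$\sum_{j\in B}\theta_jG_j=\sum_zW(z)\,(\theta_B\cdot z)\sinh(2\theta_B\cdot z)\ge0.$$

Therefore $G_1\ge0$. ∎

We now return to the channel of Theorem 1. All densities are taken with respect to the measure $\sum_{j\in\mathbb Z}\operatorname{Law}(N+j)$. This measure is $\sigma$-finite and invariant under integer shifts and reflection. The noise has an even density with respect to it, which we again call $f$.

Consider biases satisfying

$$0<\mu_1=\max_j|\mu_j|\le\mu_*,\tag{6}$$

and put

$$\theta_j=\operatorname{artanh}\mu_j,\qquad \Theta=\sum_{j:\,\mu_j<0}|\theta_j|.$$

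**Proposition 1:** If (6) holds and $\Theta\le\theta_1$, then $\partial_1I<0$.

**Proof:** Use (1) for user 1, with $\kappa=e^{2\theta_1}$, and write $\Psi(y)=\Phi_{\mu_1}(u^+(y),u^-(y))$. We claim that

$$u^+(y)\ne u^-(y)\ \text{ and }\ \Psi(y)\ge0\quad\Longrightarrow\quad\Psi(y)+\Psi(-y)<0.\tag{7}$$

Let $S'$ be the sum of the inputs $j\ne1$ with $\mu_j\ge0$, and let $S''$ be the sum of those with $\mu_j<0$. For $y$ as in (7), put

$$u^\pm=u^\pm(y)=\mathbb Ef(y\mp1-S'-S''),\qquad w^\pm=\mathbb Ef(y\mp1+S'-S'').$$

By Lemma 2(b), $u^-\ge\kappa^4u^+$. In particular $pu^+\le qu^-$.

Apply Lemma 3 to the users of nonnegative bias, with $L(x)=\mathbb Ef(y-\sum_jx_j-S'')$. Up to a common factor, the total weights of $x_1=+1$ and $x_1=-1$ are $(pu^+,qu^-)$ at $\theta$ and $(qw^+,pw^-)$ at $-\theta$. Thus $M_1(\theta)\le0$, so $c=Z(-\theta)/Z(\theta)\ge1$. The inequality $M_1(-\theta)\le M_1(\theta)$ reads

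$$w^+\le c\,\kappa\,u^+,\qquad w^-\ge c\,u^-/\kappa .$$

Since $f$ is even, $u^\mp(-y)=\mathbb Ef(y\mp1+S'+S'')$. This differs from $w^\pm$ only in the sign of $S''$. Reversing all the negatively biased inputs changes the probability of each configuration by a factor between $e^{-2\Theta}\ge1/\kappa$ and $e^{2\Theta}\le\kappa$. Consequently

$$u^+(-y)\ \ge\ c\,u^-/\kappa^2\ \ge\ c\,\kappa^2u^+\ \ge\ u^-(-y).$$

Parts (a) and (c) of Lemma 2 now give

$$\Psi(-y)\le c\,\Phi_{\mu_1}(u^-/\kappa^2,\kappa^2u^+)\le\Phi_{\mu_1}(u^-/\kappa^2,\kappa^2u^+)<-\Psi(y),$$

which proves (7).

Apply (7) at both $y$ and $-y$, and note that $\Psi=0$ wherever $u^+=u^-$. It follows that $\Psi(y)+\Psi(-y)\le0$ everywhere, with strict inequality whenever $u^+(y)\ne u^-(y)$. The latter set has positive measure, so $\int\Psi<0$. ∎

The case of many negative biases needs a different argument.

**Proposition 2:** If (6) holds and $\Theta>\theta_1$, then $\nabla I\ne0$.

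The proof is given in Appendix A.

**Proof of Theorem 1:** Suppose that $\boldsymbol\mu\ne\mathbf0$ is a maximizer. By symmetry of the noise, $I(\boldsymbol\mu)=I(-\boldsymbol\mu)$. After changing the sign and relabeling the users, Lemma 1 gives (6) and $\nabla I=0$. This contradicts Proposition 1 or Proposition 2. ∎

## 4. The Loss of Uniform Inputs for Arbitrary Signatures

For a general binary-input MAC, uniform inputs may be very poor. For example, they carry almost no information through the logical OR of many users. Additivity rules this out.

**Theorem 2:** For every real matrix $A$ and every additive noise vector independent of the inputs,

$$I(\mathbf0)\ge\frac{e\log2}2\,\max_{\boldsymbol\mu}I(\boldsymbol\mu),\qquad \frac{e\log2}2\,\mathcal R\subseteq\mathcal R(\mathbf0).$$

The noise need not be symmetric or independent across chips. In this class the constant cannot be improved.

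**Proof:** Discard zero columns and let $\boldsymbol\mu$ be a maximizer. For $0\le t\le\mu_*$, define

$$\mu_i(t)=\operatorname{sgn}(\mu_i)\min\{t,|\mu_i|\}.$$

By Lemma 1 this path joins $\mathbf0$ to $\boldsymbol\mu$. All users that are moving at time $t$ have bias $\pm t$. For independent inputs, $\sum_iI(X_i;Y)\le I(X;Y)$. Since $\omega'\ge0$ on $[0,\mu_*]$, inequality (4) gives, except at finitely many times,

$$\frac d{dt}I(\boldsymbol\mu(t))\le\frac{\omega'(t)}{\omega(t)}\sum_iI(X_i;Y)\le\frac{\omega'(t)}{\omega(t)}\,I(\boldsymbol\mu(t)).$$

Therefore $I(\boldsymbol\mu)\le I(\mathbf0)\,\omega(\mu_*)/\omega(0)=2I(\mathbf0)/(e\log2)$.

Applying this to each subset of users bounds every constraint of every region $\mathcal R(\boldsymbol\mu)$. As $\mathcal R(\mathbf0)$ is closed and convex, the inclusion follows.

For sharpness, take $m=n=1$ and exponential noise with a large mean. This is equivalent to a Z-channel in which the input $-1$ is revealed with a small probability $\varepsilon$. Its mutual information is $\varepsilon\,\omega(\mu)+O(\varepsilon^2)$. ∎

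For Gaussian noise the relative loss also tends to zero as the noise grows, uniformly over all matrices.

**Proposition 3:** For i.i.d. Gaussian noise of variance $\sigma^2$ and every $A\in\{\pm1\}^{m\times n}$,

$$C(A,f)\le e^{1/(2\sigma^2)}\,I(\mathbf0).$$

**Proof:** Follow the same path, and consider a moving user of bias $t$; the case of bias $-t$ is symmetric. Write $Y=aX_i+W$ with $|a|=1$, and put $u^\pm=g(1\pm\xi)$ and $F=\int g\xi^2$.

The Hessian of the log-density of $W$ is at least $-\sigma^{-2}$ times the identity. Since $\xi=\tanh(\frac12\log(u^+/u^-))$, it follows that $\xi(W+a)-\xi(W-a)\le2/\sigma^2$. Using $0\le x^2+xz+z^2\le\frac32(x^2+z^2)$, we obtain

$$2\int g\xi^4=\mathbb E\big[\xi(W+a)^3-\xi(W-a)^3\big]\le6F/\sigma^2.$$

Hence $\int g|\xi|^3\le\sqrt3F/\sigma$. For $t\le\mu_*$ we have $\xi\log(1+t\xi)\ge\xi^2\log(1+t)\ge0.88\,t\,\xi^2$. So (2) gives

$$\partial_iI\le(0.54/\sigma-0.88\,t)\,F.$$

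By concavity in $\mu_i$ and (3), $I(X_i;Y)\ge(1-t)F/2\ge F/e$. Summing over the users as before,

$$\log\frac{I(\boldsymbol\mu)}{I(\mathbf0)}\le e\int_0^\infty(0.54/\sigma-0.88\,t)_+\,dt\le\frac1{2\sigma^2}.\qquad∎$$

## 5. Counterexamples to the Conjecture

The Fisher information of a density is $\mathcal J(f)=4\int((\sqrt f)')^2$. It is taken to be infinite if $\sqrt f$ has no square-integrable weak derivative.

**Theorem 3:** There exist an integer $n$, a matrix $A_0\in\{\pm1\}^{165\times n}$ and a constant $\mathcal J_0<\infty$ with the following properties.

(a) Uniform inputs do not achieve the sum capacity of the noiseless channel with matrix $A_0$.

(b) Let $f$ be any density with $\mathcal J_0\le\mathcal J(f)\le\infty$. If $A$ is obtained by repeating each row of $A_0$ the same, sufficiently large, number of times, then $C(A,f)>I(\mathbf0)$.

### 5.1. Noiseless channels

We first construct a counterexample with modular observations. For a sign vector $x$, let $|x|$ be the number of its entries equal to $-1$.

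Take $k=40$. Let $X_1,\dots,X_k$ have a common bias $\delta$, and let $V_1,\dots,V_k$ and $Z_1,\dots,Z_K$ be uniform, all independent. The receiver observes

$$Y'=\big((X_iV_iX_1V_1)_{i=2}^k,\;|V|\big),\qquad Y''=|X|+|Z|\pmod4.$$

**Lemma 4:** For some $K$ and some $\delta\ne0$, the entropy $H(Y',Y'')$ is strictly larger than its value at $\delta=0$.

The proof is given in Appendix B. The reason is that a bias reduces $H(Y')$ only at order $\delta^4$, while it increases $H(Y''|Y')$ at order $\delta^2$.

**Proof of Theorem 3(a):** Call the users of Lemma 4 the *core* users, and represent each sign $x$ by the bit $(1-x)/2$. Then $(Y',Y'')$ is a list of sums of subsets of the core bits. Of these sums, 39 are reduced modulo 2, one modulo 41, and one modulo 4. We produce these reductions by adding users.

For each sum with modulus $r$, create a block of coordinates with unit vectors $e_0,\dots,e_r$. A core user has component $e_0$ in this block if it occurs in the sum, and component zero otherwise. Introduce the auxiliary columns

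$$e_0+e_1,\quad\dots,\quad e_0+e_r,\quad e_1+\dots+e_r,$$

supported in this block. They generate the lattice $\{z:z_0-z_1-\dots-z_r\equiv0\pmod r\}$. Also introduce one auxiliary zero column.

Give each auxiliary column to $L$ uniform users. The result is a $0$–$1$ matrix $B$ with $39\cdot3+42+5=164$ rows. Let $A_0$ be obtained by replacing the zeros of $B$ by $-1$ and appending a row of ones. If $b$ is the vector of all input bits, the noiseless output is equivalent to $(Bb,\sum_jb_j)$.

In these coordinates the auxiliary columns generate a lattice $\Lambda$. Because of the zero column, $\Lambda$ is the product of the block lattices with $\mathbb Z$. The class of the output modulo $\Lambda$ is therefore exactly $(Y',Y'')$.

The auxiliary users contribute a combination of the generators with independent $\operatorname{Bin}(L,1/2)$ coefficients. A shift by any fixed element of $\Lambda$ changes its law by $o(1)$ in total variation as $L\to\infty$. Hence any two core inputs with the same $(Y',Y'')$ produce asymptotically identical output laws. There are finitely many core inputs, so

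$$I(X_1,\dots,X_k;Y)\longrightarrow I(X_1,\dots,X_k;Y',Y'').$$

By additivity, the left side differs from the total mutual information by a term independent of $\delta$. Likewise, the right side differs from $H(Y',Y'')$ by a term independent of $\delta$. Lemma 4 now gives the claim for large $L$. ∎

### 5.2. Noisy channels

**Proof of Theorem 3(b):** Fix $A_0$, and let $\Delta>0$ be the gain of biased over uniform inputs in part (a). Repeat each row $r$ times. Two distinct noiseless outputs then differ, on some group of $r$ chips, by a shift of size $t=2j/\sqrt{165\,r}$ with $1\le j\le n$.

By Plancherel's theorem,

$$\lim_{t\to0}\frac1{t^2}\int\Big(\sqrt{f(x+t)}-\sqrt{f(x)}\Big)^2dx=\frac{\mathcal J(f)}4,$$

also when the right side is infinite. Thus, as $r\to\infty$, the Bhattacharyya coefficient of the two output laws has upper limit at most $e^{-\mathcal J(f)/330}$.

Maximum likelihood decoding therefore recovers $A_0X$ with error probability at most $2^ne^{-\mathcal J(f)/330}+o(1)$, for every input. Choose $\mathcal J_0$ large in terms of $n$ and $\Delta$. For large $r$, Fano's inequality then gives

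$$H(A_0X)-\Delta/2\le I(X;Y)\le H(A_0X)$$

for all input distributions. The biased input of part (a) remains strictly better than the uniform one. ∎

**Example 2 (Gaussian noise):** Here $\mathcal J(f)=\sigma^{-2}$, and repeating all rows gives an equivalent channel. So $A_0$ itself is a counterexample whenever $\sigma^2\le1/\mathcal J_0$. Its Kronecker product with a Hadamard matrix is equivalent to independent copies of this channel. Hence the loss of uniform inputs can grow linearly with the number of users.

**Example 3 (Uniform noise):** The uniform density on $[-a,a]$ has infinite Fisher information. The conjecture therefore fails for every $a>0$, however large.

## 6. Conclusion

The upper bound of [1] holds for every symmetric i.i.d. noise, although the conjecture from which it was derived is false. The bound needs the optimality of uniform inputs only for one chip, and this is Theorem 1. With several chips, biased inputs can be better, but uniform inputs always come within $5.8\%$ of the capacity region.

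We have not determined $C(m,n,f)$ in general. The gain in our counterexamples is very small, and we have not computed $n$ or $\mathcal J_0$. The counterexamples are specially constructed and say nothing about optimal or typical random signatures. Two natural questions remain: whether the conjecture holds for all matrices under sufficiently strong Gaussian noise, and what the best constant in Theorem 2 is when the noise is symmetric.

## Appendix A

**Proof of Proposition 2 (Section 3.2):** Suppose that $\nabla I=0$. Let $k$ be the number of users with negative bias, and let user 2 have the most negative one. Write

$$\mu=\mu_1,\qquad\nu=-\mu_2,\qquad\rho=\nu/\mu\le1,\qquad\varepsilon=\mu\nu .$$

Since $k\operatorname{artanh}\nu\ge\Theta>\operatorname{artanh}\mu$, we have $k\nu>\mu$, that is,

$$\rho>1/k.\tag{A1}$$

*Step 1: A consequence of stationarity.* Let $\varphi$ be the density of $N+\sum_{j\ge3}X_j$, and let $\varphi_s=\varphi(\cdot-s)$. The output density is

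$$P=Q_2\varphi_2+Q_0\varphi_0+Q_{-2}\varphi_{-2},\qquad Q_{\pm2}=\frac{1-\varepsilon\pm(\mu-\nu)}4,\quad Q_0=\frac{1+\varepsilon}2.$$

Put $D_s=D(\varphi_s\|P)$. As a function of $\mu_1$ and $\mu_2$, the information $I$ equals $\sum_sQ_sD_s$ plus a constant. The equations $\partial_1I=\partial_2I=0$ read

$$(1+\mu_j)(D_2-D_0)+(1-\mu_j)(D_0-D_{-2})=0,\qquad j=1,2.$$

As $\mu_1\ne\mu_2$, we get $D_2=D_0=D_{-2}$. This is the usual optimality condition for the channel with three inputs $s\in\{2,0,-2\}$. Thus no distribution of $s$ gives a mutual information larger than $D_0$.

In particular, make users 1 and 2 uniform. The chain rule gives

$$D_0\ge I_1+I_2,\tag{A2}$$

where $I_1$ is the information of one uniform user in the noise $\varphi$, and $I_2$ is that of one uniform user in the noise $(\varphi_1+\varphi_{-1})/2$.

Write $\varphi_{\pm1}=g(1\pm\xi)$ and put

$$F=\int g\xi^2>0,\qquad G=\int g\,\xi\,\chi(\xi).$$

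We have $\int g\xi=0$, and (1) and (2) give $D(\varphi_{\pm1}\|g)=I_1\mp G$.

Suppose that $\lambda\in[0,1]$ and $\alpha,\gamma\in(-1,1)$ satisfy

$$\lambda(1+\alpha)=2Q_2,\qquad(1-\lambda)(1-\gamma)=2Q_{-2}.$$

Then $P$ is the mixture, with weights $\lambda$ and $1-\lambda$, of $g(1+\alpha\xi)$ shifted by $+1$ and $g(1+\gamma\xi)$ shifted by $-1$. By convexity of divergence,

$$D_0\le\lambda D\big(\varphi_{-1}\|g(1+\alpha\xi)\big)+(1-\lambda)D\big(\varphi_1\|g(1+\gamma\xi)\big).$$

Combining this with (A2) yields

$$I_2\le(2\lambda-1)G-\lambda\int g(1-\xi)\log(1+\alpha\xi)-(1-\lambda)\int g(1+\xi)\log(1+\gamma\xi).\tag{A3}$$

We will use the bound

$$-\log(1+x)\le-x+0.58x^2\qquad(x\ge-1/5).\tag{A4}$$

It holds because $(x-\log(1+x))/x^2$ is decreasing and is below $0.579$ at $x=-1/5$.

*Step 2: The case $\rho\ge1/3$.* Choose $\lambda=1/2$, $\alpha=\mu-\nu-\varepsilon$ and $\gamma=\mu-\nu+\varepsilon$. Then

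$$|\alpha|\le\gamma=\mu\big(1-\rho(1-\mu)\big)\le\mu\Big(1-\frac2{3e}\Big)\le0.755\,\mu<\frac15.$$

By (A3) and (A4),

$$I_2\le(0.58\gamma^2-\varepsilon)F\le(0.331-\rho)\mu^2F<0,$$

which is impossible.

*Step 3: The case $\rho<1/3$.* Now $k\ge4$ by (A1), and $\nu<0.0882$, $\varepsilon<0.0233$. Choose $\alpha=-\varepsilon$, $\gamma=\varepsilon$ and $\lambda=(1+T)/2$, where

$$T=\frac{\mu-\nu}{1-\varepsilon}\in(0,\mu].$$

Then (A3) and (A4) give

$$I_2\le TG-(\varepsilon-1.16\varepsilon^2)F\le TG-0.97\,\varepsilon F.$$

We reach a contradiction by proving

$$TG\le I_2+0.9\,\varepsilon F.\tag{A5}$$

For each $y$, let $(a,c,b)=(\varphi(y-2),\varphi(y),\varphi(y+2))$. For $0\le t<c$ define

$$G_c(t)=\frac{c-t}2\,\chi\Big(\frac{c-t}{c+t}\Big),\qquad F_c(t)=\frac{(c-t)^2}{2(c+t)},$$

and let both vanish for $t\ge c$. The integrands of $G$ and $F$ involve two neighboring values of $\varphi$. Assign each term to the position of the larger value. By shift invariance and (3),

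$$G=\int\big[G_c(b)-G_c(a)\big],\qquad F=\int\big[F_c(a)+F_c(b)\big],\qquad I_2\ge\int\frac{(a-b)^2}{8(a+b+2c)}.$$

So (A5) follows from the pointwise inequality

$$T\big[G_c(b)-G_c(a)\big]\le\frac{(a-b)^2}{8(a+b+2c)}+0.9\,\varepsilon\big[F_c(a)+F_c(b)\big].\tag{A6}$$

Since $G_c$ is nonincreasing, the left side is nonpositive unless $b<\min\{a,c\}$. We assume this and normalize $c=1$.

If $a\ge1$, the right side is at least $\frac{(1-b)^2}{8(3+b)}$. Using $\chi(z)\le\chi(1)z$ on $[0,1]$, the left side is at most

$$T\chi(1)\frac{(1-b)^2}{2(1+b)}\le12\,T\chi(1)\,\frac{(1-b)^2}{8(3+b)}.$$

As $12\mu_*\chi(1)<0.98$, inequality (A6) holds in this case.

*Step 4: The remaining case $b<a<1$ of (A6).* Here $\varphi$ has a local peak. We first show that the other $k-1$ negatively biased users make this peak shallow.

Let $\pi(s)$ be the probability that exactly $s$ of these users send $+1$. The odds of each lie in $[\frac{1-\nu}{1+\nu},1]$. Counting single changes of sign gives, for $0\le s\le k-1$,

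$$\pi(s-1)+\frac{1+\nu}{1-\nu}\,\pi(s+1)\ge\Big(\frac s{k-s}+\frac{k-1-s}{s+1}\Big)\pi(s)\ge2\,\frac{k-1}{k+1}\,\pi(s).$$

Convolving with the noise and the remaining users gives $a+\frac{1+\nu}{1-\nu}b\ge2\frac{k-1}{k+1}$. Since $b<a$, it follows that

$$\tau:=\frac{a+b}2\ge\frac{k-1}{k+1}(1-\nu)>0.547.\tag{A7}$$

We have $G_1(t)=-\Phi_0(1,t)$ on $[0,1]$. By the derivative formula in (5), the function $-G_1'$ has derivative $-\frac{1-t}{2t(1+t)^2}$, which is increasing. So $-G_1'$ is convex. Its mean over $[b,a]$ is therefore at most its mean over the larger concentric interval $[2\tau-1,1]$. The latter mean is $\chi(z)/2$, where $z=(1-\tau)/\tau<0.83$. For such $z$,

$$\chi(z)\le z^2\Big(\frac16+\frac{z^2}{20}+0.091z^4\Big)\le\frac{z^2}4 .$$

Hence the left side of (A6) is at most $T(a-b)(1-\tau)^2/(8\tau^2)$.

By convexity of $F_1$ and the arithmetic–geometric mean inequality, the right side of (A6) is at least

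$$\frac{(a-b)^2}{16(1+\tau)}+0.9\,\varepsilon\,\frac{(1-\tau)^2}{1+\tau}\ge\frac{a-b}2\,\sqrt{0.9\,\varepsilon}\;\frac{1-\tau}{1+\tau}.$$

It remains to check that

$$\tfrac14(\tau^{-2}-1)\le\sqrt{0.9\,\varepsilon}/T.\tag{A8}$$

Put $\beta=\sqrt\rho/(1-\rho)$. The right side of (A8) equals $\sqrt{0.9}\,(1-\varepsilon)\beta\ge0.92\beta$.

By (A1) and $k\ge4$, we have $\sqrt k/(k-1)\le\min\{\beta,2/3\}$. Also $\nu=\mu\sqrt\rho\,(1-\rho)\beta\le0.103\beta$. Thus (A7) gives

$$\frac14(\tau^{-2}-1)\le\frac{k/(k-1)^2+\nu/2}{(1-\nu)^2}\le\frac{(2/3+0.052)\beta}{0.83}<0.87\beta.$$

This proves (A8), hence (A6) and (A5), and completes the contradiction. ∎

## Appendix B

**Proof of Lemma 4 (Section 5.1):** Let $\mathbb E_0$ denote expectation at $\delta=0$, and put $y=(X_iV_i)_{i\le k}$. Under $\mathbb E_0$, the vectors $y$ and $V$ are independent and uniform. The observation $Y'$ consists of $|V|$ and of $y$ up to a global sign.

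Write $x^S=\prod_{i\in S}x_i$ and $e_j(x)=\sum_{|S|=j}x^S$. For $|S|=j$, the conditional mean of $V^S$ given $|V|$ is

$$c_j=e_j(V)\Big/\binom kj,\qquad\text{with}\quad\mathbb E_0c_j^2=1\Big/\binom kj.$$

Consequently, for any function $\psi(x)=\sum_S\hat\psi(S)x^S$,

$$\mathcal T\psi:=\mathbb E_0[\psi(X)\mid Y']=\sum_{|S|\text{ even}}\hat\psi(S)\,c_{|S|}\,y^S.$$

*The entropy of $Y'$.* Let $\pi(x)=\prod_i(1+\delta x_i)$. The density of $Y'$ relative to its law at $\delta=0$ is

$$\mathcal T\pi=1+\delta^2c_2e_2(y)+O(\delta^4).$$

The law of $|V|$ does not depend on $\delta$, and at $\delta=0$ the rest of $Y'$ is conditionally uniform. Hence

$$H_\delta(Y')=H_0(Y')-\mathbb E_0[\mathcal T\pi\log\mathcal T\pi]=H_0(Y')-O(\delta^4).\tag{B1}$$

*The conditional entropy of $Y''$.* Let $K$ be a positive multiple of 8 and $\varepsilon=2^{-K/2}$. With $\mathrm i=\sqrt{-1}$, we have $\mathbb E\,\mathrm i^{-|Z|}=\varepsilon$ and $\mathbb E(-1)^{|Z|}=0$. The function

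$$\psi(x)=\prod_j\frac{1+\mathrm ix_j}{\sqrt2}$$

equals $\mathrm i^{-|x|}$ up to a constant phase. Expanding the entropy about the uniform law on $\mathbb Z_4$ gives

$$H_\delta(Y''|Y')=\log4-\varepsilon^2\mathcal E(\delta)+\varepsilon^3R(\varepsilon,\delta),\tag{B2}$$

where $R$ is smooth near the origin and

$$\mathcal E(\delta)=\mathbb E_\delta\big|\mathbb E_\delta[\psi(X)|Y']\big|^2=\mathbb E_0\frac{|\mathcal T(\psi\pi)|^2}{\mathcal T\pi}.$$

We show that $\mathcal E''(0)<0$. Since

$$(1+\mathrm ix)(1+\delta x)=(1+\mathrm i\delta)+(\mathrm i+\delta)x\qquad(x=\pm1),$$

every Fourier coefficient of $\psi\pi$ has squared modulus $2^{-k}(1+\delta^2)^k$. Thus $\mathbb E_0|\mathcal T(\psi\pi)|^2=2^{-k}(1+\delta^2)^k(k/2+1)$, and

$$2^k\mathcal E(\delta)=\frac k2+1+\delta^2\Big[k\Big(\frac k2+1\Big)-\Gamma\Big]+O(\delta^3),\qquad\Gamma=2^k\,\mathbb E_0\big[|\mathcal T\psi|^2c_2e_2(y)\big].$$

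Let $N_{jl}$ be the number of pairs $(S,S')$ with $|S|=j$, $|S'|=l$ and $|S\triangle S'|=2$. Then $\mathbb E_0[e_je_le_2]=N_{jl}$, whether the polynomials are evaluated at $y$ or at $V$. As $\hat\psi(S)=2^{-k/2}\mathrm i^{|S|}$, we obtain

$$\binom k2\Gamma=\sum_{j,l\text{ even}}\mathrm i^{\,j-l}\frac{N_{jl}^2}{\binom kj\binom kl}.$$

The only nonzero counts are

$$N_{jj}=\binom kj\,j(k-j),\qquad N_{j,j+2}=N_{j+2,j}=\binom kj\binom{k-j}2=\binom k{j+2}\binom{j+2}2.$$

Therefore, for even $k$,

$$\binom k2\Gamma=\sum_{j\text{ even}}\Big[j^2(k-j)^2-2\binom{j+2}2\binom{k-j}2\Big]=\frac{k^5-5k^4-5k^3-10k^2-56k}{120}.$$

For $k=40$ this gives $\Gamma=743848/780>953$, whereas $k(k/2+1)=840$. Hence $\mathcal E''(0)<0$.

By (B1) and (B2), the second derivative of $H_\delta(Y',Y'')$ at $\delta=0$ is $-\varepsilon^2\mathcal E''(0)+O(\varepsilon^3)$. It is positive for large $K$, so $\delta=0$ is not a local maximum. ∎
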